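\documentclass{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decomposable Submodular Function Minimization:\\
Condition Numbers by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ene, Nguyen and V\'egh on the
condition numbers of decomposable submodular function minimization, with the
constants as they stated them. The proof sorts the ground set by a vector of
Lagrange multipliers and compares prefix sums. It uses only linear programming
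duality, the greedy algorithm and the Cauchy--Schwarz inequality. Replacing the
last of these by the discrete Wirtinger inequality gives the exact worst case
of the restricted strong convexity parameter.
\end{abstract}

\section{Introduction}

Many objectives in combinatorial optimization and computer vision are sums of
simple submodular functions. Let $V$ be a set of $n$ elements. Recall that
$g\colon 2^V\to\R$ is \emph{submodular} when
$g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)$ for all $X,Y\subseteq V$. All our set
functions vanish on the empty set. Writing $x(S)=\sum_{v\in S}x(v)$, the
\emph{base polytope} of $g$ is
\[
  B(g):=\{x\in\R^V\colon x(V)=g(V),\ x(S)\le g(S)\text{ for all }S\subseteq V\}.
\]

In \emph{decomposable submodular function minimization} (DSFM), one is given
submodular functions $f_1,\dots,f_r$ and seeks a minimizer of
$f=f_1+\dots+f_r$. Such a set can be read off from the point $s^*$ of smallest
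Euclidean norm in $B(f)$ \cite{Fuj80}. Continuous algorithms look for $s^*$ as
a sum $y_1+\dots+y_r$ with $y_i\in B(f_i)$ \cite{JBS13}. Their speed depends on
a geometric question: if this sum is near $s^*$, how far must the summands move
to make it equal to $s^*$? Two condition numbers, $\kappa_*$ and $\ell_*$,
measure the answer. We define them in Section~\ref{sec:setup}.

\subsection{Prior work}

Nishihara, Jegelka and Jordan \cite{NJJ14} proved $\kappa_*\le nr$, using angles
between faces and Cheeger's inequality. They also gave instances with
$\kappa_*=\Omega(n\sqrt r)$. Ene and Nguyen \cite{EN15} deduced
$\ell_*\ge 1/(n^2r)$. The right orders of magnitude were found by Ene, Nguyen
and V\'egh, whose main theorem \cite[Theorem~4.2]{ENV17} states that
\begin{equation}\label{eq:main}
  \kappa_*\le \frac{n\sqrt r}{2}+1
  \qquad\text{and}\qquad
  \ell_*\ge\frac{4}{n^2}.
\end{equation}
Their proof moves the summands by an augmenting path algorithm in a graph of
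exchange capacities. It needs three facts: an augmenting path exists, the
exchanges along a shortest path can be performed simultaneously, and the
algorithm terminates. The first is proved using the lattice of tight sets. The
other two are imported from the analysis of submodular intersection by
Fujishige and Zhang \cite{FZ92}.

Li and Milenkovic \cite{LM18} extended the key lemma of \cite{ENV17} to weighted
norms, with a constant that yields $\ell_*\ge 2/n^2$. They also showed that
paths give instances with $\ell_*<7/n^2$.

\subsection{Our contributions}

We prove \eqref{eq:main} with no exchange graph and no augmenting path
algorithm. We examine the nearest decomposition of $s^*$ directly, and show that
there is \emph{one ordering of $V$, common to all summands, in which the change
of every summand has nonnegative prefix sums}. The proof of this takes a few
lines. It means that the prefix sums of different summands cannot cancel, so the
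theorem reduces to an inequality about a single sequence of $n$ numbers.

The argument also settles the constants. The key lemma of \cite{ENV17} is stated
with a constant that is too small, asymptotically by a factor of $\sqrt2$ (see
Section~\ref{sec:worst}). This does not affect their running time bounds, and
our proof shows that \eqref{eq:main} is nevertheless true as stated. We further
show that the least possible value of $\ell_*$ is exactly $1-\cos(\pi/n)$.

The tools are classical. Tightness of level sets comes from Edmonds' greedy
algorithm \cite{Edm70}, and its use for quadratic objectives goes back to
Fujishige \cite{Fuj80}. Separating the summands by a dual vector is in the
spirit of Frank's weight splitting \cite{Fra81}. Our ordering is an analogue of
the fact that electric current runs from higher to lower potential. The step
from $\ell_*$ to $\kappa_*$ is the triangle inequality argument of \cite{ENV17},
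with its two cases merged. To our knowledge, the common ordering has not
previously been used to bound these condition numbers.

\medskip\noindent{\bf Paper outline.}
Section~\ref{sec:setup} gives the definitions and two textbook facts.
Section~\ref{sec:proof} contains the proof of \eqref{eq:main}.
Section~\ref{sec:worst}, which that proof does not need, treats the sharp
constants.

\section{The convex formulation and its condition numbers}
\label{sec:setup}

Let $\cP:=B(f_1)\times\dots\times B(f_r)\subseteq\R^{nr}$. Let $A$ be the linear
map that adds up the blocks of a vector, so that $Ay=y_1+\dots+y_r$. Then
$A^\top w=(w,\dots,w)$, and $\|Ay\|_2\le\sqrt r\,\|y\|_2$ by Cauchy--Schwarz.
The continuous algorithms solve
\begin{equation}\label{eq:prox}
  \min\left\{\tfrac12\|Ay\|_2^2\colon y\in\cP\right\}.\tag{Prox-DSFM}
\end{equation}
We have $A\cP=B(f)$ (Lemma~\ref{lem:greedy} below), so the optimal solutions
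form the nonempty polytope
\[
  \cE:=\cP\cap\cA',\qquad\text{where}\quad
  \cA':=\{a\in\R^{nr}\colon Aa=s^*\}.
\]

\noindent{\bf The condition numbers.}
Write $d(y,K)$ for the Euclidean distance from $y$ to a set $K$.

\begin{definition}[\cite{NJJ14}]
The parameter $\kappa_*$ is the supremum, over
$y\in(\cP\cup\cA')\setminus\cE$, of
\[
  \kappa(y):=\frac{d(y,\cE)}{\max\{d(y,\cP),\,d(y,\cA')\}}.
\]
\end{definition}

\begin{definition}[\cite{EN15,ENV17}]
The parameter $\ell_*$ is the supremum of the numbers $\ell$ such that
$\|A(y-y^*)\|_2^2\ge\ell\,\|y-y^*\|_2^2$ for all $y\in\cP$, where $y^*$ is the
point of $\cE$ nearest to $y$.\footnote{In \cite{ENV17}, $y^*$ is described as
the nearest optimal solution, but the accompanying formula minimizes over
$\cA'$. Since $d(y,\cA')\le d(y,\cE)$, our lower bounds on $\ell_*$ hold under
that reading too.}
\end{definition}

Up to a logarithmic factor that depends on the accuracy, alternating projections
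needs $O(\kappa_*^2)$ iterations \cite{NJJ14}. Random coordinate descent needs
$O(r/\ell_*)$, and its accelerated version needs $O(r/\sqrt{\ell_*})$
\cite{EN15}.

\medskip\noindent{\bf Linear programming duality.}
We use duality in the following standard form.

\begin{lemma}\label{lem:duality}
If $x$ minimizes $\ip{z}{p}$ over $\{p\in\cP\colon Ap=s\}$, then there is a
vector $w\in\R^V$ such that, for every $i$, the block $x_i$ maximizes
$\ip{w-z_i}{\cdot}$ over $B(f_i)$.
\end{lemma}
\begin{proof}
Write $\cP=\{p\colon Mp\le q\}$. An optimal dual solution consists of vectors
$w$ and $\mu\ge0$ with $A^\top w-z=M^\top\mu$ and $\ip{\mu}{Mx}=\ip{\mu}{q}$.
Thus $x$ maximizes $\ip{A^\top w-z}{\cdot}$ over the product $\cP$, and so it
does in each block.
\end{proof}

\noindent{\bf The greedy algorithm.}
Submodularity enters only through the next lemma, whose usual proof we include.
We write $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$.

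\begin{lemma}[\cite{Edm70}]\label{lem:greedy}
If $g$ is submodular and $x$ maximizes $\ip{c}{\cdot}$ over $B(g)$, then
$x(T)=g(T)$ for every set of the form $T=\{v\colon c(v)\ge t\}$. Moreover,
$B(f_1+\dots+f_r)=B(f_1)+\dots+B(f_r)$.
\end{lemma}
\begin{proof}
Identify $V$ with $[n]$ so that $c(1)\ge\dots\ge c(n)$, and put
$b(k):=g([k])-g([k-1])$. For $k\in S$, submodularity gives
$b(k)\le g(S\cap[k])-g(S\cap[k-1])$. Summing gives $b(S)\le g(S)$, so
$b\in B(g)$. For every $p\in B(g)$, summation by parts yields
\[
  \ip{c}{b-p}=\sum_{k=1}^{n-1}\bigl(c(k)-c(k+1)\bigr)\bigl(g([k])-p([k])\bigr).
\]
All terms are nonnegative. Hence $b$ is a maximizer, and all terms vanish for
$p=x$, which proves the first assertion. As $b$ is linear in $g$, every
objective $c$ has the same maximum over $B(\sum_i f_i)$ as over $\sum_iB(f_i)$.
These two polytopes are therefore equal.
\end{proof}

\section{Tight convergence bounds from a common ordering}
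\label{sec:proof}

Both bounds come from one estimate.

\begin{lemma}\label{lem:key}
Let $y\in\cP$ and $s\in B(f)$, and let $x$ be the point of
$\{p\in\cP\colon Ap=s\}$ nearest to $y$. Then
$\|x-y\|_2\le\frac n2\,\|Ay-s\|_2$.
\end{lemma}

We first deduce the theorem and then return to the lemma.

\begin{theorem}\label{thm:main}
Every DSFM instance satisfies $\kappa_*\le n\sqrt r/2+1$ and $\ell_*\ge4/n^2$.
\end{theorem}
\begin{proof}
The bound on $\ell_*$ is Lemma~\ref{lem:key} with $s=s^*$. For $\kappa_*$, take
$y\in(\cP\cup\cA')\setminus\cE$, and let $p$ and $a$ be its nearest points in
$\cP$ and $\cA'$. One of them is $y$ itself, so the denominator of $\kappa(y)$
is $\|p-a\|_2$, and $\|y-p\|_2\le\|p-a\|_2$. Applying Lemma~\ref{lem:key} to $p$
and $s^*=Aa$, we get
\[
  d(y,\cE)\le\|y-p\|_2+d(p,\cE)
  \le\|p-a\|_2+\frac n2\,\|A(p-a)\|_2
  \le\Bigl(1+\frac{n\sqrt r}{2}\Bigr)\|p-a\|_2.\qedhere
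\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $z:=x-y$. Since $x$ is the projection of $y$ onto the convex set
$\{p\in\cP\colon Ap=s\}$, it minimizes $\ip{z}{\cdot}$ over that set. Take $w$
from Lemma~\ref{lem:duality}, and identify $V$ with $[n]$ so that
$w(1)\ge\dots\ge w(n)$, breaking ties arbitrarily.

\begin{claim}\label{claim:order}
We have $z_i([k])\ge0$ for all $i\in[r]$ and $k\in[n]$.
\end{claim}
\begin{proof}
Let $T:=\{v\colon w(v)-z_i(v)\ge w(k)\}$. Lemma~\ref{lem:greedy} gives
$x_i(T)=f_i(T)\ge y_i(T)$, that is, $z_i(T)\ge0$. Furthermore,
\[
  z_i(v)>w(v)-w(k)\ge0\quad\text{for }v\in[k]\setminus T,
  \qquad
  z_i(v)\le w(v)-w(k)\le0\quad\text{for }v\in T\setminus[k].
\]
Hence $z_i([k])\ge z_i(T)\ge0$.
\end{proof}

Let $h:=Az=s-Ay$ and $\sigma_k:=h([k])=\sum_i z_i([k])$. Note that
$\sigma_0=\sigma_n=0$, since $s(V)=(Ay)(V)=f(V)$. By the claim,
$z_i(k)=z_i([k])-z_i([k-1])$ is a difference of two nonnegative numbers, and
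each $\sigma_k$ is a sum of nonnegative numbers. So, for every $k\in[n]$,
\begin{equation}\label{eq:local}
  \sum_{i=1}^r z_i(k)^2
  \le\sum_{i=1}^r\bigl(z_i([k])^2+z_i([k-1])^2\bigr)
  \le\sigma_k^2+\sigma_{k-1}^2 .
\end{equation}
For $k\le n/2$, the first $k$ entries of $h$ and the last $k$ entries occupy
disjoint positions, and their sums are $\sigma_k$ and $-\sigma_{n-k}$.
Cauchy--Schwarz therefore gives $\sigma_k^2+\sigma_{n-k}^2\le k\|h\|_2^2$.
Summing \eqref{eq:local} over $k$, we conclude that
\[
  \|z\|_2^2\le2\sum_{k=1}^{n-1}\sigma_k^2
  =\sum_{k=1}^{n-1}\bigl(\sigma_k^2+\sigma_{n-k}^2\bigr)
  \le\sum_{k=1}^{n-1}\min\{k,n-k\}\,\|h\|_2^2
  =\Bigl\lfloor\frac{n^2}{4}\Bigr\rfloor\|h\|_2^2.\qedhere
\]
\end{proof}

\section{The worst-case instances}
\label{sec:worst}

In this section, we sharpen the last step of the proof and give a matching
example. Let $n\ge2$ and $\lambda_n:=1-\cos(\pi/n)$, which is asymptotic to
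$\pi^2/(2n^2)$. The discrete Wirtinger inequality of Fan, Taussky and Todd
\cite{FTT55} states that all real $\sigma_0,\dots,\sigma_n$ with
$\sigma_0=\sigma_n=0$ satisfy
\begin{equation}\label{eq:wirtinger}
  \sum_{k=1}^{n}(\sigma_k-\sigma_{k-1})^2\ge2\lambda_n\sum_{k=1}^{n-1}\sigma_k^2,
\end{equation}
with equality for $\sigma_k=\sin(k\pi/n)$. Our example is a path, as in
\cite{LM18}, split into two matchings like the cycle in \cite{NJJ14}.

\begin{theorem}\label{thm:sharp}
Every DSFM instance with $n\ge2$ satisfies $\ell_*\ge\lambda_n$ and
$\kappa_*\le\sqrt{r/\lambda_n}+1$. For all $n,r\ge2$, some instance has
$\ell_*=\lambda_n$ and $\kappa_*\ge\sqrt{r/\lambda_n}$.
\end{theorem}
\begin{proof}
In the proof of Lemma~\ref{lem:key}, we have $h(k)=\sigma_k-\sigma_{k-1}$, so
\eqref{eq:wirtinger} gives
$\|z\|_2^2\le2\sum_k\sigma_k^2\le\|h\|_2^2/\lambda_n$. We may thus replace $n/2$
by $\lambda_n^{-1/2}$ in that lemma and in the proof of Theorem~\ref{thm:main}.

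For the example, consider the path on $[n]$ with edges $\{k,k+1\}$. Let $f_1$
and $f_2$ be the cut functions of the edges with $k$ odd and $k$ even,
respectively, and let all other $f_i$ be zero. The cut function of the single
edge $\{k,k+1\}$ has base polytope $\{t_k(e_k-e_{k+1})\colon|t_k|\le1\}$, where
$e_k$ is the $k$-th unit vector. By Lemma~\ref{lem:greedy}, the points $y\in\cP$
thus correspond to the vectors $t\in[-1,1]^{n-1}$. With $t_0=t_n=0$, we have
\[
  \|y\|_2^2=2\sum_{k=1}^{n-1}t_k^2,\qquad (Ay)(k)=t_k-t_{k-1}.
\]
In particular, $s^*=0$ and $\cE=\{0\}$. The choice $t_k=\sin(k\pi/n)$ gives
$\|Ay\|_2^2=\lambda_n\|y\|_2^2$, so $\ell_*\le\lambda_n$. Since $AA^\top=rI$, we
have $d(y,\cA')=\|Ay\|_2/\sqrt r$, and the same point has
$\kappa(y)=\sqrt{r/\lambda_n}$.
\end{proof}

\noindent{\bf The estimate in the $\ell_1$-norm.}
The inequality behind the earlier proofs also follows from \eqref{eq:local}. As
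$h(V)=0$, we have $|\sigma_k|\le\|h\|_1/2$. Hence
$\sum_i z_i(v)^2\le\|h\|_1^2/2$ for each $v\in V$, and summing over $v$ gives
\[
  \|x-y\|_2\le\sqrt{n/2}\;\|Ay-s\|_1 .
\]
This is the unweighted case of the estimate in \cite{LM18}. Lemma~4.1 of
\cite{ENV17} asserts it with $\sqrt n/2$ in place of $\sqrt{n/2}$. That version
fails for $n\ge3$: in the example above, taking $t_1=\dots=t_{n-1}=1$ gives
$d(y,\cE)=\sqrt{2(n-1)}$ and $\|Ay-s^*\|_1=2$. The missing factor arises because
each arc of an augmenting path changes two coordinates.

\end{document}
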